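# A Short Proof for Learning Augmented Monotone Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone local search turns a $c^k\cdot n^{O(1)}$-time extension algorithm for a subset problem into an exact algorithm with running time $(2-\frac1c)^n\cdot n^{O(1)}$. Belova, Dementiev and Sagunov proved that pairwise independent predictions of accuracy $\frac12+\varepsilon$ lower the base to $2-\frac1c-\Omega_c(\varepsilon^2)$. We give a short, self-contained proof of their theorem, including its derandomization. The proof assigns each set a weight that is a product over the elements. Chebyshev's inequality shows that the predicted solution is heavy, and a greedy cover finds heavy solutions quickly. The same argument improves the constants, and it allows pairwise independence and unknown accuracy at the same time.

## 1 Introduction

Many NP-hard problems, such as Feedback Vertex Set and $d$-Hitting Set, ask for a subset of an $n$-element universe. Exact algorithms for them are compared by the base of their exponential running time. Belova et al. (2026) showed that weak predictions about a solution lower this base for a whole family of such problems. Their predictions concern single elements, while their analysis counts sets of prescribed sizes and needs several layers of estimates. Can the analysis also be done one element at a time?

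**Learning-augmented algorithms.** An algorithm in this framework receives unreliable advice with its input, and its guarantee depends on the quality of the advice (Lykouris and Vassilvitskii, 2021). We consider advice consisting of one noisy bit per element, as Cohen-Addad et al. (2024) did for approximating MaxCut.

**Setting.** We use the model of Belova et al. (2026). An implicit set system $\Phi$ associates with an instance $I$ a universe $[n]$ and a family $\mathcal F_I\subseteq 2^{[n]}$ of *solutions*.

> **$\Phi$-Subset**
> *Input:* $I$.
> *Task:* Output a member of $\mathcal F_I$, or report that there is none.

> **$\Phi$-Extension**
> *Input:* $I$, $X\subseteq[n]$ and $k\ge0$.
> *Task:* Decide whether some $S\in\mathcal F_I$ satisfies $X\subseteq S$ and $|S\setminus X|\le k$.

Fix a solution $S^*$ and let $0<\varepsilon\le\frac12$. A *noisy predictor with accuracy $\frac12+\varepsilon$* supplies bits $\hat y_1,\dots,\hat y_n$, where $\hat y_i=1$ asserts that $i\in S^*$. Each bit is right with probability at least $\frac12+\varepsilon$. These probabilities may differ, and the errors need only be pairwise independent.

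**Monotone local search.** The method guesses part of a solution and lets an extension algorithm supply the rest. Without predictions, it has the following guarantee.

**Theorem 1** (Fomin et al., 2019). *A $c^k\cdot n^{O(1)}$-time algorithm for $\Phi$-Extension yields a randomized $(2-\frac1c)^n\cdot n^{O(1)}$-time algorithm for $\Phi$-Subset.*

We do not use this theorem. It is the unbiased case of the argument below.

**Our results and contributions.** We reprove the main theorem of Belova et al. (2026), which is Theorem 2 both there and here. The algorithm is deterministic, succeeds with high probability over the predictions, and has base
$$2-\tfrac1c-\tfrac12\left(1-\tfrac1c\right)^2\varepsilon^2 .$$

The original proof is the only earlier one we know. It fixes the sizes of the solution and of the guessed set on each side of the prediction. It compares two hypergeometric distributions through a mode estimate and a tail bound, and then optimizes a ratio of binomial coefficients. Very small and very large solutions require a second algorithm, analysed by entropy estimates and a case distinction on $c$. The derandomization imports the set-inclusion families of Fomin et al. (2019).

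Our proof needs none of these steps and treats all solution sizes alike. It consists of a product identity, one application of Chebyshev's inequality, and a greedy cover on a constant number of blocks, which we analyse in full. Hoeffding's inequality enters only for the smaller failure probability under mutual independence.

**Related work.** Biasing monotone local search towards the prediction is the idea of Belova et al. (2026). Covering the search space by extension queries is the idea of Fomin et al. (2019). Esmer et al. (2023) combine families of such queries across the parts of a partition. In other directions, Gaspers (2026) studies sample-dependent running times, and Attias et al. (2025) accelerate $k$-SAT algorithms when a random part of a satisfying assignment is revealed.

*Sources of the technique.* Our tools come from local search for satisfiability. Schöning (1999) averages a success probability that decays exponentially with distance over a random starting point. Hofmeister et al. (2002) bias the starting point. Dantsin et al. (2002) derandomize the search by taking products of greedy covers of blocks, and Liu (2018) generalizes their covering codes. Our analysis of the greedy cover is that of Lovász (1975) and Chvátal (1979). Our contribution is to apply these tools to a weight that both measures the benefit of the prediction and controls the cost of the cover.

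**Organization.** The whole proof is in Section 2. Section 3 adds a consequence for unknown $\varepsilon$.

## 2 Prediction-Weighted Search Space

Let $\mathcal B$ solve $\Phi$-Extension in time $c^k\cdot n^{O(1)}$ for a constant $c>1$. Polynomial factors may depend on $c$. Put
$$a=1-\frac1c,\qquad \alpha=1+a=2-\frac1c,\qquad \beta=\alpha-\frac{a^2\varepsilon^2}{2}.$$
We take $c$ and $\varepsilon$ to be rational, so that all arithmetic is exact. Otherwise, round $c$ up and $\varepsilon$ down. Since $\beta$ is continuous in both, sufficiently fine rounding preserves a saving of at least $a^2\varepsilon^2/4$.

A *query* is a pair $(X,r)$ with $X\subseteq[n]$ and an integer $0\le r\le n$. Its *cost* is $c^r$. It *covers* a set $A$ if $X\subseteq A$ and $|A\setminus X|\le r$. Thus $\mathcal B$ accepts exactly the queries that cover a solution.

An accepted query $(X,r)$ yields a solution by self-reduction: while $(X,0)$ is rejected, move to an accepted query $(X\cup\{i\},r-1)$ with $i\notin X$. This takes $O(n^2)$ calls, each of cost at most $c^r$.

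### 2.1 Independent Sampling with Predictions

Let $q_1,\dots,q_n\in[0,1]$ be rationals of polynomial bit length. For $A\subseteq B\subseteq[n]$, define the *weight* of $A$ in $B$ by
$$w_B(A)=\prod_{i\in A}(1-aq_i)\prod_{i\in B\setminus A}q_i,$$
and write $w=w_{[n]}$. Let $\mu_B$ be the distribution of a random subset of $B$ that omits each $i$ independently with probability $q_i$. Substituting $1-aq_i=(1-q_i)+q_i/c$ and expanding the product gives
$$w_B(A)=\sum_{X\subseteq A}\mu_B(X)\,c^{-|A\setminus X|}.\tag{1}$$
So a set is heavy when a random sample is likely to extend to it cheaply.

The choice $q_i=1/\alpha$ makes every factor of the weight equal to $1/\alpha$, so all sets weigh $\alpha^{-n}$. We tilt this choice towards the prediction:
$$q_i=\begin{cases}(1-a\varepsilon)/\alpha&\text{if }\hat y_i=1,\\ (1+a\varepsilon)/\alpha&\text{if }\hat y_i=0.\end{cases}\tag{2}$$
Both values lie in $(0,1)$.

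**Lemma 1** (The predicted solution is heavy). *With the choice (2),*
$$\Pr\left[w(S^*)<\beta^{-n}\right]\le\begin{cases}\dfrac{4}{a\varepsilon^2n}&\text{under pairwise independence,}\\[2mm] e^{-a\varepsilon^2n/8}&\text{under mutual independence.}\end{cases}$$

*Proof.* Let $z_i=1$ if $\hat y_i$ is right, and $z_i=-1$ otherwise. An element $i\notin S^*$ contributes the factor $(1+a\varepsilon z_i)/\alpha$ to $w(S^*)$. An element $i\in S^*$ contributes $1-a(1-a\varepsilon z_i)/\alpha=(1+a^2\varepsilon z_i)/\alpha$. Hence
$$\alpha^n w(S^*)=\prod_{i=1}^n(1+\lambda_iz_i),\qquad \lambda_i=\begin{cases}a^2\varepsilon&\text{if }i\in S^*,\\ a\varepsilon&\text{if }i\notin S^*.\end{cases}\tag{3}$$
Put $Z=\sum_i\lambda_iz_i$ and $\Lambda=\sum_i\lambda_i\ge a^2\varepsilon n$. Then $\mathbb E Z\ge2\varepsilon\Lambda$, and pairwise independence gives $\operatorname{Var}Z\le\sum_i\lambda_i^2\le a\varepsilon\Lambda$. By Chebyshev's inequality,
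$$\Pr\left[Z<\tfrac32\varepsilon\Lambda\right]\le\frac{a\varepsilon\Lambda}{(\varepsilon\Lambda/2)^2}\le\frac4{a\varepsilon^2n}.$$
Under mutual independence, Hoeffding's inequality $\Pr[Z\le\mathbb EZ-t]\le\exp\left(-t^2/(2\sum_i\lambda_i^2)\right)$ with $t=\varepsilon\Lambda/2$ bounds the same probability by $e^{-a\varepsilon^2n/8}$.

Now suppose that $Z\ge\frac32\varepsilon\Lambda$, and let $x=a^2\varepsilon^2/2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, equation (3) gives
$$\ln\left(\alpha^nw(S^*)\right)\ge Z-\sum_i\lambda_i^2\ge\tfrac12\varepsilon\Lambda\ge xn .$$
Finally, $\beta e^x\ge(\alpha-x)(1+x)=\alpha+x(a-x)\ge\alpha$. Therefore $w(S^*)\ge(e^x/\alpha)^n\ge\beta^{-n}$. ∎

### 2.2 Deterministic Search with Predictions

We can now state the main theorem with explicit constants.

**Theorem 2** (Belova et al., 2026, with improved constants). *Suppose that $\Phi$-Extension has a $c^k\cdot n^{O(1)}$-time algorithm and that a noisy predictor with accuracy $\frac12+\varepsilon$ is given. Then $\Phi$-Subset has a deterministic algorithm with running time*
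$$\beta^n\cdot n^{O(1)}=\left(2-\tfrac1c-\Omega_c(\varepsilon^2)\right)^n\cdot n^{O(1)}.$$
*Every set it outputs is a solution. If a solution exists, the algorithm fails to find one with probability at most $4/(a\varepsilon^2n)$ over the predictions. For mutually independent errors, this probability is at most $e^{-a\varepsilon^2n/8}$.*

By Lemma 1, it suffices to cover all heavy sets by queries of small total cost. The rest of the argument works for arbitrary $q_i$ and does not involve the predictor.

**Lemma 2** (Greedy cover). *Let $B\subseteq[n]$ have $m$ elements and let $T\ge1$. In time $8^m\cdot n^{O(1)}$ one can compute a family of queries $(X,r)$, with $X\subseteq B$ and $r\le m$, that covers every $A\subseteq B$ with $w_B(A)\ge1/T$ and has total cost at most $(m+1)^2T$.*

*Proof.* Let $\mathcal R$ consist of the sets that still have to be covered, and let $N(X,r)$ count the members of $\mathcal R$ covered by $(X,r)$. While $\mathcal R\neq\emptyset$, choose a query maximizing $N(X,r)/c^r$ and remove the sets it covers.

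Summing (1) over $A\in\mathcal R$ gives
$$\frac{|\mathcal R|}{T}\le\sum_{X\subseteq B}\mu_B(X)\sum_{r=0}^m\frac{N(X,r)}{c^r}\le(m+1)\max_{X,r}\frac{N(X,r)}{c^r}.$$
So the chosen query removes $N\ge1$ sets, and its cost is at most
$$(m+1)T\cdot\frac{N}{|\mathcal R|}\le(m+1)T\sum_{s=|\mathcal R|-N+1}^{|\mathcal R|}\frac1s .$$
Over all rounds, these costs sum to at most $(m+1)T\sum_{s=1}^{2^m}1/s\le(m+1)^2T$. There are at most $2^m$ rounds, and each tests $(m+1)2^m$ queries against at most $2^m$ sets. ∎

On the whole universe this construction would be too slow. We therefore apply it to a constant number of blocks, using the fact that both weights and costs multiply across blocks.

> **Algorithm 1:** Search$(q,L)$, for an integer $0\le L\le n$.
>
> 1. Partition $[n]$ into $b=\lceil6/a\rceil$ blocks $B_1,\dots,B_b$ of size at most $\lceil n/b\rceil$.
> 2. For each tuple $(\ell_1,\dots,\ell_b)$ of nonnegative integers with sum at most $L+b$:
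>    - For each $j$, compute the family $\mathcal Q_j$ of Lemma 2 with $B=B_j$ and $T=2^{\ell_j}$.
>    - For each choice of one query $(X_j,r_j)$ from every $\mathcal Q_j$, run $\mathcal B$ on $\left(\bigcup_jX_j,\sum_jr_j\right)$. If it accepts, return a solution.
> 3. Return None.

**Lemma 3.** *Algorithm 1 runs in time $(2^L+2^{an/2})\cdot n^{O(1)}$. It returns a solution whenever some solution has weight at least $2^{-L}$.*

*Proof.* **Correctness.** Let $S$ be such a solution and put $w_j=w_{B_j}(S\cap B_j)$. Then $\prod_jw_j=w(S)\ge2^{-L}$ and $0<w_j\le1$. The integers $\ell_j=\lceil\log_2(1/w_j)\rceil$ are therefore nonnegative and sum to at most $L+b$. For this tuple, every $\mathcal Q_j$ contains a query covering $S\cap B_j$. The combined query covers $S$, so $\mathcal B$ accepts it.

**Running time.** Since $b$ is a constant, there are polynomially many tuples. For each tuple, building the families takes time $8^{n/b}\cdot n^{O(1)}\le2^{an/2}\cdot n^{O(1)}$. The combined queries have total cost
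$$\prod_{j=1}^b\ \sum_{(X,r)\in\mathcal Q_j}c^r\le\prod_{j=1}^b(n+1)^22^{\ell_j}\le(n+1)^{2b}\,2^{L+b},$$
so the calls to $\mathcal B$ take time $2^L\cdot n^{O(1)}$. ∎

*Proof of Theorem 2.* Run Algorithm 1 with the choice (2) and $L=\lceil n\log_2\beta\rceil$. Since $2^{a/2}\le1+a/2\le\beta<2$, Lemma 3 applies and bounds the running time by $\beta^n\cdot n^{O(1)}$. The algorithm finds a solution unless $w(S^*)<\beta^{-n}$, and Lemma 1 bounds the probability of this event. ∎

For comparison, the proof of Belova et al. (2026) uses a parameter $\gamma\le a/5$. It saves $a\gamma^2\varepsilon^2/4$ in the base, with failure bounds $2/(\gamma\varepsilon^2n)$ and $2e^{-\gamma\varepsilon^2n/2}$. Theorem 2 improves all three quantities for every $c>1$.

If $\mathcal B$ is randomized with bounded error, take a majority of $O(n)$ runs at each call. The resulting algorithm is randomized, has the same running time, and incurs an additional error probability of at most $2^{-n}$.

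## 3 Unknown Prediction Accuracy

Belova et al. (2026) handle an unknown $\varepsilon$ by trying a sequence of guesses, and they bound the expected running time under mutual independence. Combining their guessing strategy with Lemma 3 recovers such a bound. It also gives a high-probability bound under pairwise independence.

**Theorem 3.** *In the setting of Theorem 2, there is a deterministic algorithm that does not know $\varepsilon$ and always solves $\Phi$-Subset within time $\alpha^n\cdot n^{O(1)}$. If a solution exists, it stops within time $\beta^n\cdot n^{O(1)}$ with probability at least $1-16/(a\varepsilon^2n)$. If moreover the errors are mutually independent, its expected running time is $\beta^n\cdot n^{O(1)}$.*

*Proof.* For $L=0,1,\dots,\lceil n\log_2\alpha\rceil$ in turn, run Algorithm 1 once for every multiple $\eta$ of $1/n$ in $[0,\frac12]$, using $\eta$ in place of $\varepsilon$ in (2). Stop at the first solution. The guess $\eta=0$ gives all sets weight $\alpha^{-n}$, so Lemma 3 proves correctness and the worst-case bound.

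Now fix $\eta=\lfloor\varepsilon n\rfloor/n$. Let $w$ be the corresponding weight, and put $\beta_\eta=\alpha-a^2\eta^2/2$. By Lemma 3, the algorithm stops within time
$$\left(1/w(S^*)+2^{an/2}\right)\cdot n^{O(1)}.\tag{4}$$
Since $\beta_\eta-\beta\le1/(2n)$, we have $\beta_\eta^n\le2\beta^n$. If $\eta=0$, the worst-case bound therefore proves both remaining claims. Otherwise $\varepsilon/2\le\eta\le\varepsilon$. The predictor also has accuracy $\frac12+\eta$, so Lemma 1 and (4) give the high-probability bound.

For the expectation, use (3) with $\eta$ in place of $\varepsilon$. Since $z_i^2=1$, $\mathbb Ez_i\ge2\eta$ and $a^2\eta\le\lambda_i\le\eta$,
$$\mathbb E\left[\frac1{1+\lambda_iz_i}\right]=\frac{1-\lambda_i\,\mathbb Ez_i}{1-\lambda_i^2}\le\frac{1-2\eta\lambda_i}{1-\lambda_i^2}\le1-\eta\lambda_i\le1-a^2\eta^2 .$$
Mutual independence gives $\mathbb E[1/w(S^*)]\le\alpha^n(1-a^2\eta^2)^n\le\beta_\eta^n$. Taking expectations in (4) finishes the proof. ∎

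## 4 Conclusion

The speedup from predictions follows from a single product weight. Without predictions, every set weighs $(2-\frac1c)^{-n}$. A tilt of order $\varepsilon$ towards the prediction raises the logarithm of the weight of $S^*$ by $\Omega_c(\varepsilon^2n)$, and a greedy cover converts this gain into running time. Lemma 3 accepts arbitrary probabilities $q_i$, so for another model of element-wise advice only Lemma 1 would need to be replaced.
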